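# Schur-Concave Contrasts for Blind Estimation of Unitary Mixing Matrices: Local Stability and Conditions for Global Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of an $N\times N$ unitary mixing matrix from $L_2$-normalized mixtures of i.i.d. circular generalized Gaussian sources with shape $0<p<2$. Nguyen, Reju, and Khong gave a sufficient condition for this matrix to be a local minimizer of the expected contrast, and checked the condition numerically. We prove that local stability holds for every bounded Schur-concave contrast that is not almost everywhere constant. For $N\le3$, the mixing matrix is also the only global minimizer of each such contrast, up to the order and phases of its columns. The same holds in every dimension for non-constant additive contrasts with a continuous concave summand. For directional sparse filtering with any exponent $r<0$, we prove global recovery whenever $N\le3$, $N\ge N_0(r)$, or $p\le p_0(r)$, where the two thresholds depend only on $r$.

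**Index Terms**—Blind source separation, directional sparse filtering, Schur-concavity, stochastic majorization, Gaussian scale mixtures.

## I. INTRODUCTION

Directional methods for blind source separation estimate a mixing matrix from the angles between its candidate columns and the data. Examples are K-hyperlines (KHL) [2], sparse filtering [3], and directional sparse filtering (DSF) [1], [4]. Normalization makes the sources dependent, and the contrast often couples all the outputs. The usual analysis of independent component analysis (ICA) therefore does not apply directly.

Extending [5], Nguyen, Reju, and Khong [1, Lemma 3] derived an inequality under which a unitary mixing matrix is a local minimizer for circular sources. They checked it by simulation for generalized Gaussian sources and observed that most strictly Schur-concave contrasts satisfy it. Their result does not exclude a distant matrix with a lower cost. The global recovery theorem of [6] treats one contrast and real Laplacian sources, and rests on a conjecture confirmed there in two dimensions.

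The closest probabilistic problem is the Mallat–Zeitouni conjecture [7]. It asserts that the expected sum of the $d$ largest squared coordinates of a real Gaussian vector is greatest in the eigenbasis. It was proved for $d=1$ in [7], and approximate forms appear in [8], [9]. An example of van Handel in [7] shows that the approach of first making the coordinates independent fails already in three real dimensions. Comparisons of single projections are known for Gaussian mixtures [10] and $L_p$ balls [11], without $L_2$-normalization.

For generalized Gaussian sources with $0<p<2$, this work makes three contributions.

a) We remove both the numerical check and the smoothness assumption from the stability result of [1] for bounded, essentially non-constant Schur-concave contrasts (Theorem 1).

b) We replace local by global optimality for all these contrasts when $N\le3$, and for additive concave contrasts in every dimension (Theorem 2).

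c) We prove global optimality for the non-additive DSF contrast for all $p$ when $N$ is large, and for all $N$ when $p$ is small (Theorem 3).

Section II sets up the model. Section III treats general contrasts, Section IV treats DSF, and Section V lists the cases left open.

## II. PRELIMINARIES

### A. Notations

For $\mathbf z\in\mathbb C^N$, put $\bar{\mathbf z}=\mathbf z/\|\mathbf z\|$ and $|\mathbf z|^2=[|z_1|^2,\dots,|z_N|^2]^T$, where $\|\cdot\|$ is the Euclidean norm. The probability simplex is $\Delta$, with vertices $\mathbf e_n$, and $\partial_n=\partial/\partial u_n$. We write $\mathbf v\prec\mathbf u$ when $\mathbf u$ majorizes $\mathbf v$. A function $g$ is Schur-concave if $\mathbf v\prec\mathbf u$ implies $g(\mathbf v)\ge g(\mathbf u)$ [13]. Gaussian vectors are circular complex with zero mean. The letters $c,C$ denote positive constants that depend at most on the DSF exponent $r$.

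### B. The unitary mixing model

Let $\mathbf x=\mathbf{As}$, where $\mathbf A$ is $N\times N$ unitary and $N\ge2$. For a unitary estimate $\hat{\mathbf A}$, define

$$\mathbf W=\hat{\mathbf A}^H\mathbf A,\qquad \mathbf u=|\bar{\mathbf s}|^2,\qquad \mathbf v=|\mathbf W\bar{\mathbf s}|^2,\qquad J(\hat{\mathbf A})=E\{g(\mathbf v)\}.$$

Thus $\mathbf v$ is the vector of squared cosine similarities, and $J(\mathbf A)=E\{g(\mathbf u)\}$. The matrix $\mathbf B$ with entries $b_{ln}=|w_{ln}|^2$ is doubly stochastic. Put

$$\delta=N-\sum_{l,n}b_{ln}^2,\qquad \delta'=N-\operatorname{trace}\mathbf B .$$

We have $\delta=0$ exactly when $\hat{\mathbf A}$ equals $\mathbf A$ up to the order and phases of its columns. We say that $g$ achieves *global recovery* if $J(\hat{\mathbf A})>J(\mathbf A)$ whenever $\delta>0$.

By Birkhoff's theorem, $\sum b_{ln}^2$ is an average of sums $\sum_nb_{\pi(n)n}$ over permutations $\pi$. For symmetric $g$, we may therefore reorder and rephase the columns of $\hat{\mathbf A}$ so that

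$$w_{nn}\ge0,\qquad \delta'\le\delta\le2\delta'. \tag{1}$$

### C. Source distribution

The sources are i.i.d. with density proportional to $\exp(-|s_n|^p)$ on $\mathbb C$, where $0<p<2$. Their common scale does not affect $J$. The function $\exp(-t^{p/2})$ is the Laplace transform of a one-sided stable law. Hence, as in [10], [14],

$$s_n=z_n/\sqrt{q_n}, \tag{2}$$

where $\mathbf z$ is standard Gaussian and the $q_n>0$ are i.i.d., independent of $\mathbf z$, with full support in $(0,\infty)$.

### D. Admissible contrasts

We call $g:\Delta\to\mathbb R$ *admissible* if it is bounded, Borel, Schur-concave, and not almost everywhere (a.e.) constant. Examples are the KHL contrast $1-\max_nu_n$, the $L_1/L_2$ ratio $\sum_n\sqrt{u_n}$, and

$$g^{(\mathrm{DSF})}(\mathbf u)=\Big[\frac1N\sum_n(1-u_n)^r\Big]^{1/r},\qquad r<0. \tag{3}$$

The last is continuous on $\Delta$ and vanishes only at the vertices.

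## III. STABILITY AND GLOBAL RECOVERY FOR SCHUR-CONCAVE CONTRASTS

### A. Stability without a side condition

For smooth $g$, the condition of [1, Lemma 3] is

$$E\{u_lu_n(\partial_l-\partial_n)^2g(\mathbf u)-(u_l-u_n)(\partial_l-\partial_n)g(\mathbf u)\}>0,\qquad l\ne n. \tag{4}$$

Its two terms compete. Moving one derivative onto the source density, as is customary in ICA [15], combines them into a term of fixed sign.

**Theorem 1.** *Let $0<p<2$ and let $g$ be admissible. There is $\eta>0$ such that, for skew-Hermitian $\mathbf K$ with zero diagonal,*

$$J(\mathbf Ae^{\mathbf K})=J(\mathbf A)+\eta\sum_{l<n}|k_{ln}|^2+o(\|\mathbf K\|_F^2).$$

*Consequently, $J(\hat{\mathbf A})>J(\mathbf A)$ for all $\hat{\mathbf A}$ sufficiently near $\mathbf A$ with $\delta>0$. If $g\in C^2(\Delta)$, then $\eta$ equals the left side of (4).*

*Proof:* See Appendix A. ∎

### B. Two comparisons for Gaussian vectors

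By (2), global inequalities can be proved conditionally on the variances. In the next two lemmas, $\mathbf y$ has independent Gaussian entries with arbitrary positive variances, and $\mathbf W$ is unitary.

**Lemma 1.** *If $N\le3$, every bounded Borel Schur-concave function $H$ on $[0,\infty)^N$ satisfies*

$$E\{H(|\mathbf{Wy}|^2)\}\ge E\{H(|\mathbf y|^2)\}.$$

*Proof:* See Appendix B. ∎

The proof absorbs the smallest variance into $H$, using a complex analogue of a theorem of Pinelis [12]. The remaining covariance has rank at most two, and the comparison reduces to one between arcs of a circle.

**Lemma 2.** *For every $N$ and every continuous concave $\gamma:[0,1]\to\mathbb R$,*

$$\sum_nE\{\gamma(|[\mathbf W\bar{\mathbf y}]_n|^2)\}\ge\sum_nE\{\gamma(|\bar y_n|^2)\}.$$

*Proof:* See Appendix C. ∎

Both inequalities pass to all Gaussian scale mixtures, including those with dependent or non-identically distributed variances.

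### C. Global recovery

**Theorem 2.** *Let $0<p<2$. An admissible contrast $g$ achieves global recovery if either*

1. *$N\le3$, or*
2. *$g(\mathbf u)=\sum_n\gamma(u_n)$ with $\gamma$ continuous and concave.*

*Proof:* Put $G(\mathbf z)=g(|\bar{\mathbf z}|^2)$. By Lemma 1 or Lemma 2,

$$\Phi(\mathbf q)=E\{G(\mathbf{Ws})-G(\mathbf s)\mid\mathbf q\}\ge0 .$$

Hence $J(\hat{\mathbf A})\ge J(\mathbf A)$.

Suppose equality holds. Since $\Phi$ is continuous and $\mathbf q$ has full support, $\Phi\equiv0$. The function $\Phi(\mathbf q)/\prod_nq_n$ is the Laplace transform, in $|\mathbf z|^2$, of the phase average of $G(\mathbf{Wz})-G(\mathbf z)$. This average therefore vanishes a.e. For standard Gaussian $\mathbf z$ we obtain $E\{G(\mathbf{Wz})\mid|\mathbf z|^2\}=G(\mathbf z)$. As $G(\mathbf{Wz})$ and $G(\mathbf z)$ have equal second moments, they coincide a.e.

It follows that $G$ is a.e. invariant under $\mathbf W^H\mathbf{DW}$ for every diagonal unitary $\mathbf D$. If $\delta>0$, some row $l$ of $\mathbf W$ has two non-zero entries. Take $\mathbf D=\mathbf I+(e^{jt}-1)\mathbf e_l\mathbf e_l^T$ with small $t\neq0$. Then $\mathbf W^H\mathbf{DW}$ is non-diagonal and arbitrarily close to $\mathbf I$, yet leaves the cost unchanged. This contradicts Theorem 1. ∎

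## IV. GLOBAL RECOVERY BY DIRECTIONAL SPARSE FILTERING

For $N\ge4$, we split (3) into an additive part, a quadratic part, and a remainder. Lemma 2 handles the first part. We then show that the gain from the second exceeds any loss from the third.

### A. Moment and perturbation bounds

Let $\nu_p$ be the law of $\mathbf u$, and put $\mu=E\{u_1^2\}$ and $\mu'=E\{u_1u_2\}$. Note that $\mu\ge N^{-2}$.

**Lemma 3.** *For $0<p<2$, we have $E\{\mathbf v\mid\mathbf u\}=\mathbf{Bu}$ and*

$$E\|\mathbf v-\mathbf{Bu}\|^2=\delta\mu',\qquad E\|\mathbf u\|^2-E\|\mathbf v\|^2=\delta(\mu-2\mu')\ge\frac{2-p}{20}\,\mu\delta. \tag{5}$$

*Moreover, $\mu'\to0$ as $p\to0$. For $1\le p<2$ and $i=2,3$,*

$$\int u_1^i\,d|\nu_p-\nu_2|\le C(2-p)N^{1/2-i}. \tag{6}$$

*Proof:* See Appendix D. ∎

For symmetric $k\in C^1(\Delta)$, exchangeability gives

$$E\{\nabla k(\mathbf u)^T(\mathbf v-\mathbf u)\}=-\delta'D_k,\qquad D_k=\tfrac12E\{(u_1-u_2)(\partial_1-\partial_2)k(\mathbf u)\}. \tag{7}$$

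We say that $k$ has *curvature at most* $L(\mathbf u)$ if its gradient is Lipschitz and its second derivative in arc length along each segment of $\Delta$ is a.e. bounded in modulus by $L$.

**Lemma 4.** *Let $0<\varepsilon\le1/4$. Let $k$ be symmetric, with curvature at most $L_1$ where $\max_nu_n\le1-\varepsilon$, and at most $L_2$ everywhere. Write $\bar s_n=\sqrt{u_n}e^{j\theta_n}$, and let $E_\theta$ average over independent uniform phases. Every finite permutation-invariant signed measure $\nu$ on $\Delta$ satisfies*

$$\Big|\int E_\theta\{k(\mathbf v)-k(\mathbf u)\}\,d\nu\Big|\le C\delta\int(L_1u_1^2+\varepsilon L_2u_1^3)\,d|\nu|.$$

*Proof:* See Appendix E. ∎

### B. Decomposition of the power mean

**Lemma 5.** *Put $\alpha=-r>0$. There are $m=c/N$, a continuous concave $\gamma$, and a symmetric $k$ such that, on $\Delta$,*

$$g^{(\mathrm{DSF})}(\mathbf u)=\sum_n\gamma(u_n)-\frac m2\|\mathbf u\|^2+k(\mathbf u).$$

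*The curvature of $k$ is at most*

$$\frac CN\min\Big\{1,\frac{(1-\max_nu_n)^{-\alpha}}{N}\Big\},$$

*and $(\partial_1-\partial_2)k(\mathbf e_1)=mN^{-1/\alpha}$.*

*Proof:* See Appendix F. ∎

### C. The recovery theorem

**Theorem 3.** *For each $r<0$ there are $N_0(r)<\infty$ and $p_0(r)>0$ with the following property. For $0<p<2$, the DSF contrast achieves global recovery whenever*

$$N\le3,\qquad\text{or}\qquad N\ge N_0(r),\qquad\text{or}\qquad p\le p_0(r).$$

*If $N\ge N_0(r)$, every unitary $\hat{\mathbf A}$ satisfies*

$$J(\hat{\mathbf A})-J(\mathbf A)\ge c\,(2-p)\frac{\mu\,\delta}{N}\ge c\,(2-p)\frac{\delta}{N^3}. \tag{8}$$

*Proof:* The case $N\le3$ follows from Theorem 2. For general $N$, Lemmas 2, 3, and 5 give

$$J(\hat{\mathbf A})-J(\mathbf A)\ge c(2-p)\frac{\mu\delta}N-|R|,\qquad R=E\{k(\mathbf v)-k(\mathbf u)\}. \tag{9}$$

Lemma 4 applies with $L_1=C\varepsilon^{-\alpha}N^{-2}$ and $L_2=C/N$.

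*Large $N$ and $p\le1$.* Take $\nu=\nu_p$ and $\varepsilon=N^{-1/(1+\alpha)}$, which is at most $1/4$ for large $N$. Since $u_1^3\le u_1^2$,

$$|R|\le CN^{-1/(1+\alpha)}\,\mu\delta/N .$$

*Large $N$ and $1<p<2$.* For Gaussian sources, $\mathbf v$ and $\mathbf u$ have the same law. We may therefore compute $R$ with $\nu=\nu_p-\nu_2$. Taking $\varepsilon=1/4$ and using (6) gives

$$|R|\le C(2-p)\delta N^{-7/2}\le CN^{-1/2}(2-p)\,\mu\delta/N .$$

In both ranges, (9) yields (8) once $N$ exceeds a threshold depending only on $r$.

*Small $p$.* Only finitely many $N$ remain, so fix one. As $p\to0$, we have $E\|\mathbf u\|^2=1-N(N-1)\mu'\to1$. Thus $\nu_p$ converges weakly to the uniform law on the vertices. For $h=k-\frac m2\|\mathbf u\|^2$, Lemma 5 gives

$$D_h\to-m(1-N^{-1/\alpha})/N<0 .$$

Lemma 2, Taylor's formula, (5), (7), and $\|\mathbf{Bu}-\mathbf u\|\le2\delta'$ imply

$$J(\hat{\mathbf A})-J(\mathbf A)\ge E\{h(\mathbf v)-h(\mathbf u)\}\ge-\delta'D_h-C(\delta'^2+\delta\mu').$$

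By (1), there is $\delta_0>0$ such that this is positive for $0<\delta\le\delta_0$ and all sufficiently small $p$.

Finally, uniform continuity of (3) shows that

$$J(\hat{\mathbf A})-J(\mathbf A)\to\frac1N\sum_ng^{(\mathrm{DSF})}(\mathbf B\mathbf e_n)$$

uniformly in $\hat{\mathbf A}$ as $p\to0$. The limit is continuous and positive on the compact set $\{\delta\ge\delta_0\}$. This proves global recovery for small $p$. ∎

## V. CONCLUSIONS

For i.i.d. generalized Gaussian sources with $0<p<2$, every admissible contrast is stable at the unitary mixing matrix. That matrix is also the only global minimizer, up to order and phase, in the cases of Theorems 2 and 3.

We have not settled global recovery for general Schur-concave contrasts when $N\ge4$. For DSF, the cases $4\le N<N_0(r)$ with $p>p_0(r)$ remain open, and we have not evaluated the two thresholds numerically. Extending Lemma 1 to all $N$ would close both gaps in recovery. Under-determined mixtures and finite samples are outside our results.

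## APPENDIX A: PROOF OF THEOREM 1

We use the standard Bloch parameterization. For a unit vector $\mathbf z\in\mathbb C^2$, write $\mathbf{zz}^H=\frac12(\mathbf I+\sum_i\omega_i\boldsymbol\sigma_i)$, where the $\boldsymbol\sigma_i$ are the Pauli matrices. Then $\boldsymbol\omega$ lies on the unit sphere of $\mathbb R^3$, and $\omega_3=|z_1|^2-|z_2|^2$. Uniform measure maps to uniform measure. A real rotation of $\mathbf z$ by $t$ changes $\omega_3$ to $\omega_3\cos2t\pm\omega_1\sin2t$.

Let $f$ be the density of $\mathbf s$ and $G(\mathbf y)=g(|\bar{\mathbf y}|^2)$. Then

$$J(\mathbf Ae^{\mathbf K})=\int G(\mathbf y)f(e^{\mathbf K}\mathbf y)\,d\mathbf y .$$

Replace $|s_n|^p$ in $f$ by $(|s_n|^2+\varepsilon)^{p/2}$ and let $\varepsilon\to0$. Since $|z|^{p-2}$ is locally integrable on $\mathbb C$, the derivatives of order at most two converge in $L^1$ with any polynomial weight. Thus $J$ is $C^2$ and may be differentiated twice under the integral.

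Conjugating $\mathbf K$ by a diagonal unitary matrix leaves $J(\mathbf Ae^{\mathbf K})$ unchanged. The only invariant monomials of degree one or two are the $|k_{ln}|^2$. Permutation invariance makes their coefficients equal to a common $\eta$.

To find $\eta$, rotate the first two coordinates. Fix $|y_1|^2+|y_2|^2$ and $y_3,\dots,y_N$, and put $\zeta=\omega_3$. On this fiber, $G=\psi(\zeta)$ is even and non-increasing on $[0,1]$, while

$$f=\varphi(\zeta)=a\exp\{-b[(1+\zeta)^{p/2}+(1-\zeta)^{p/2}]\},\qquad a,b>0 .$$

The second derivative of the rotated density is $4(\omega_1^2\varphi''-\zeta\varphi')$. Its average over longitude is $2((1-\zeta^2)\varphi')'$. Hence $\eta$ is an integral over fibers, with positive weight, of

$$\int_0^1\psi\,\big((1-\zeta^2)\varphi'\big)'\,d\zeta=\int_{(0,1)}(1-\zeta^2)\varphi'\,d(-\psi)\ge0 .$$

Here $(1-\zeta^2)\varphi'$ vanishes at both endpoints and is positive between them.

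If $\eta=0$, then $\psi$ is constant on $(0,1)$ for almost every fiber. The distributional derivative $(\partial_1-\partial_2)g$ then vanishes in the interior of $\Delta$. By symmetry, $g$ is a.e. constant, which is excluded. So $\eta>0$. Strict local minimality follows because the matrices $\mathbf Ae^{\mathbf K}\mathbf D$, with $\mathbf K$ small and $\mathbf D$ diagonal unitary, cover a neighborhood of $\mathbf A$.

For $g\in C^2(\Delta)$, a second integration by parts gives $\eta=E\{(1-\zeta^2)\psi''-2\zeta\psi'\}$. This is the expectation in (4), since $d/d\zeta=\frac12(u_1+u_2)(\partial_1-\partial_2)$. ∎

## APPENDIX B: PROOF OF LEMMA 1

*Step 1: white noise preserves Schur-concavity.* For standard Gaussian $\mathbf z$ and $\lambda>0$, define

$$\tilde H(|\mathbf a|^2)=E\{H(|\mathbf a+\sqrt\lambda\,\mathbf z|^2)\}.$$

We claim that $\tilde H$ is Schur-concave. The real version is [12, Theorem 2.3]; we use the likelihood-ratio method familiar from [13].

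Scale so that $\lambda=1$. Majorization is generated by transfers between two coordinates, so it suffices to vary $\theta=|a_1|^2/(|a_1|^2+|a_2|^2)$ with the denominator and the other coordinates fixed. The variable $|a_n+z_n|^2$ is gamma with shape $1+k_n$, where $k_n$ is Poisson with mean $|a_n|^2$. Condition on $k=k_1+k_2$ and on the sum of the first two gamma variables. Their joint law does not depend on $\theta$.

Now $k_1$ is binomial$(k,\theta)$. Given $k_1$, the share $\beta$ of the first gamma variable is beta$(k_1+1,k-k_1+1)$. Consider the transitions

$$|\operatorname{logit}\theta|\ \longrightarrow\ |k_1-k/2|\ \longrightarrow\ |\operatorname{logit}\beta| .$$

Each has a kernel of the form $a(x)b(y)\cosh(xy)$. For $x'>x\ge0$, the ratio $\cosh(x'y)/\cosh(xy)$ increases in $y\ge0$. Both transitions are therefore stochastically increasing. Since $H$ is non-increasing in $|\operatorname{logit}\beta|$, the claim follows.

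*Step 2: reduction to rank two.* Let $\lambda$ be the smallest variance of $\mathbf y$. Write $\mathbf y=\mathbf y'+\sqrt\lambda\,\mathbf z$ with independent summands. Since $\mathbf{Wz}$ is standard Gaussian, it suffices to prove the lemma for $\tilde H$ and $\mathbf y'$.

If at most one entry of $\mathbf y'$ has positive variance, then $|\mathbf{Wy}'|^2\prec|\mathbf y'|^2$ and we are done. Otherwise $N=3$, and we may assume $y_3'=0$. Condition on $\|\mathbf y'\|$ and rescale it to one. Put $\mathbf u=|\mathbf y'|^2$ and $\mathbf v=|\mathbf{Wy}'|^2$.

We have $\mathbf v\prec(t,1-t,0)$ for $t=\max\{1/2,\max_nv_n\}$, and $\tilde H(t,1-t,0)$ is non-increasing on $[1/2,1]$. It remains to prove

$$\Pr\{\max_nv_n\le t\}\ge\Pr\{\max_nu_n\le t\},\qquad 1/2\le t\le1. \tag{10}$$

*Step 3: an inequality on the circle.* Let $\rho$ be the measure $e^{\beta\cos\theta}d\theta$ with $\beta\ge0$. Let $F$ be a closed subset of the circle whose complementary arcs, or gaps, have length at most $\pi$. For $0\le\xi<\pi/2$, we claim that its closed $\xi$-neighborhood satisfies

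$$\rho(F_\xi)\ge\rho\{|\cos\theta|\le\sin\xi\}. \tag{11}$$

Put $M(\theta)=\rho[\theta-\xi,\theta+\xi]$. This function is even and non-increasing on $[0,\pi]$. On $[0,\pi/2]$, the derivative of $M(\theta)+M(\pi-\theta)$ is

$$2\cosh(\beta\cos(\theta+\xi))-2\cosh(\beta\cos(\theta-\xi))\le0 .$$

Thus $M(\theta)+M(\pi-\theta)\ge2M(\pi/2)$ on $[0,\pi]$, and $2M(\pi/2)$ is the right side of (11).

Fill all gaps of length at most $2\xi$, which does not change $F_\xi$. With angles in $(-\pi,\pi]$, we can now choose $\theta_1,\theta_2\in F$ at circular distance at least $2\xi$ such that $|\theta_1|+|\theta_2|\le\pi$:

- If $0\notin F$, take the endpoints of the gap containing $0$.
- If $0\in F$ and some $\theta\in F$ has $|\theta|\ge2\xi$, take $0$ and $\theta$.
- Otherwise $0\in F\subset(-2\xi,2\xi)$. The only gap is then the one containing $\pi$. So $F$ is an arc of length at least $\pi$, and we take an antipodal pair.

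The $\xi$-neighborhoods of the two points have disjoint interiors. Hence

$$\rho(F_\xi)\ge M(\theta_1)+M(\theta_2)\ge M(|\theta_1|)+M(\pi-|\theta_1|),$$

which proves (11).

*Step 4: proof of (10).* The Bloch vector $\boldsymbol\omega$ of $(y_1',y_2')$ has density proportional to $e^{\beta_0\omega_3}$ for some real $\beta_0$, and $2\max_nu_n=1+|\omega_3|$. Expanding the squared moduli gives

$$2v_n=\|\mathbf c_n\|+\mathbf c_n^T\boldsymbol\omega,\qquad \mathbf c_n\in\mathbb R^3,\qquad\|\mathbf c_n\|=|w_{n1}|^2+|w_{n2}|^2\le1 .$$

Since $\sum_nv_n=1$, the three vectors $\mathbf c_n$ sum to zero. They therefore lie in a plane $\Pi$ through the origin. Let $\mathbf d\in\Pi$ be a unit vector along the projection of $\beta_0\mathbf e_3$, chosen arbitrarily if that projection vanishes.

Condition on the component of $\boldsymbol\omega$ normal to $\Pi$. This leaves a circle of radius $R\le1$ with density proportional to $e^{\beta\cos\theta}$, where $\beta\ge0$ and $\mathbf d^T\boldsymbol\omega=R\cos\theta$. The sets $\{v_n>1/2\}$ are disjoint open arcs of half-lengths $a_n\le\pi/2$. They are the gaps of $F=\{\max_nv_n\le1/2\}$. Inside the $n$th arc, at distance $x\le a_n$ from an endpoint,

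$$2v_n-1=\|\mathbf c_n\|R\,[\cos(a_n-x)-\cos a_n]\le R\sin x .$$

If $2t-1=R\sin\xi$ with $0\le\xi<\pi/2$, it follows that $F_\xi\subset\{\max_nv_n\le t\}$. If $2t-1\ge R$, the latter set is the whole circle. Applying (11) and averaging over the circles yields

$$\Pr\{\max_nv_n>t\}\le\Pr\{|\mathbf d^T\boldsymbol\omega|>2t-1\}\le\Pr\{|\omega_3|>2t-1\}.$$

For the last inequality, both sets are centrally symmetric, so the density may be replaced by a multiple of $\cosh(\beta_0\omega_3)$. The sets have equal area, and this function is largest on the second. This proves (10). ∎

## APPENDIX C: PROOF OF LEMMA 2

It suffices to prove, for each unit vector $\mathbf w$ and $c_n=|w_n|^2$, that

$$\Gamma(\mathbf c):=E\{\gamma(|\mathbf w^H\bar{\mathbf y}|^2)\}\ge\sum_nc_n\Gamma(\mathbf e_n). \tag{12}$$

Summing over the rows of $\mathbf W$ then gives the lemma. By approximation, assume that the inverse variances $q_n$ are distinct and that $\gamma$ is a polynomial concave on $[0,1]$.

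The pair $(a,\rho)=(|\mathbf w^H\mathbf y|^2,\|\mathbf y\|^2)$ has Laplace transform

$$L(\tau,t)=\frac{Q(t)}{1+\tau\sigma(t)},\qquad Q(t)=\prod_n\frac{q_n}{q_n+t},\qquad\sigma(t)=\sum_n\frac{c_n}{q_n+t}.$$

We use induction on the size $l$ of the support of $\mathbf c$; the case $l=1$ is trivial. Label the support so that $q_1<\dots<q_l$. Vary $c_1=\theta$ with $c_1+c_2$ fixed. For interior $\theta$, the zeros $-\kappa_i$ of $\sigma$ satisfy $q_i<\kappa_i<q_{i+1}$, and

$$\frac1\sigma=\frac{\prod_{i\le l}(t+q_i)}{\prod_{i<l}(t+\kappa_i)}=t+\beta_0-\sum_{i<l}\frac{\beta_i}{t+\kappa_i},\qquad\beta_i=-\frac1{\sigma'(-\kappa_i)}>0 .$$

Writing $\dot\sigma=\partial\sigma/\partial\theta$, we have

$$\frac{\partial^2L}{\partial\theta^2}=\frac{2\tau^2Q\dot\sigma^2}{(1+\tau\sigma)^3}=\tau^2\,\frac Q\sigma\Big(\frac{\dot\sigma}\sigma\Big)^2\int_0^\infty a^2e^{-a\tau}e^{-a/\sigma}\,da. \tag{13}$$

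Each of the following is the Laplace transform in $t$ of a finite positive measure on $[0,\infty)$:

$$\frac Q\sigma=\frac{\prod_nq_n}{\prod_{i<l}(t+\kappa_i)\prod_{n>l}(t+q_n)},\qquad\frac{\dot\sigma}\sigma=\frac{q_2-q_1}{t+\kappa_1}\prod_{i=2}^{l-1}\Big(1+\frac{q_{i+1}-\kappa_i}{t+\kappa_i}\Big),$$

$$e^{at}e^{-a/\sigma}=e^{-a\beta_0}\exp\Big(a\sum_{i<l}\frac{\beta_i}{t+\kappa_i}\Big).$$

Thus (13) is $\tau^2$ times the transform of a positive measure on $\{0\le a\le\rho\}$, of total mass $2\dot\sigma(0)^2$.

The linear interpolant of $L$ between the endpoints of the $\theta$-interval, minus $L$, is an integral of (13) against a non-negative kernel. By uniqueness of Laplace transforms, the corresponding difference of laws equals the distribution $\partial_a^2\nu$, for a finite positive measure $\nu$ on the same cone.

Test this identity against $\gamma(a/\rho)\phi(\rho)$, with $0\le\phi\in C_c^\infty(0,\infty)$. The result is $\int\rho^{-2}\gamma''(a/\rho)\phi\,d\nu\le0$. Letting $\phi\uparrow1$ shows that $\Gamma(\mathbf c)$ is at least the linear interpolant of its endpoint values. Both endpoints have smaller support, so (12) follows by induction. ∎

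## APPENDIX D: PROOF OF LEMMA 3

Averaging over the phases gives $E\{\mathbf v\mid\mathbf u\}=\mathbf{Bu}$ and $\operatorname{Var}(v_i\mid\mathbf u)=\sum_{l\ne n}b_{il}b_{in}u_lu_n$. Together with $E\|\mathbf{Bu}\|^2=(N-\delta)\mu+\delta\mu'$, these give the equalities in (5).

Put $\zeta=(u_1-u_2)/(u_1+u_2)$. Then

$$\mu-2\mu'=\tfrac14E\{(u_1+u_2)^2(3\zeta^2-1)\}.$$

The $|s_n|^p$ are i.i.d. gamma variables with shape $2/p$. Hence $\zeta$ is independent of $(|s_1|^p+|s_2|^p,s_3,\dots,s_N)$. Given these variables, $u_1+u_2$ is non-decreasing in $|\zeta|$. Chebyshev's association inequality gives

$$\mu-2\mu'\ge\tfrac14E\{(u_1+u_2)^2\}\,(3E\{\zeta^2\}-1). \tag{14}$$

Integrating out $|s_1|^2+|s_2|^2$ shows that $\zeta$ has density proportional to

$$\varphi_p(\zeta)=\Big[\frac{(1+\zeta)^{p/2}+(1-\zeta)^{p/2}}2\Big]^{-4/p}.$$

Let $\kappa=1-p/2$. On $(0,1)$,

$$(\log\varphi_p)'\ge(1-\zeta)^{-\kappa}-(1+\zeta)^{-\kappa}\ge2\kappa\zeta\ge\big(\log(1+\kappa\zeta^2)\big)'.$$

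Likelihood-ratio comparison with the density proportional to $1+\kappa\zeta^2$ yields

$$3E\{\zeta^2\}-1\ge\frac{4\kappa/15}{1+\kappa/3}\ge\frac\kappa5 .$$

Since $E\{(u_1+u_2)^2\}\ge2\mu$, (14) proves the inequality in (5).

As $p\downarrow0$, $\varphi_p$ increases to the non-integrable function $(1-\zeta^2)^{-1}$. Therefore $4\mu'\le E\{1-\zeta^2\}\le2/\int_{-1}^1\varphi_p\to0$.

For (6), let $1\le p\le2$ and $b=2/p$. The variable $\beta=|s_1|^p/\sum_n|s_n|^p$ is beta$(b,(N-1)b)$, so $E\{(N\beta)^l\}\le l!$. Hölder's inequality gives $Nu_1\le(N\beta)^b$. Thus $E\{u_1^{2i}\}\le CN^{-2i}$ for $i=2,3$.

The $p$-derivative of the joint log-density of $\mathbf s$ is a sum of $N$ independent centered copies of $-|s_1|^p\log|s_1|$. Its second moment is at most $CN$, uniformly on $[1,2]$. Integrating the derivative of the density from $p$ to $2$ and applying Cauchy–Schwarz proves (6). ∎

## APPENDIX E: PROOF OF LEMMA 4

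The positive and negative parts of $\nu$ are permutation-invariant, so we may take $\nu$ to be a probability measure. Identity (7) remains valid for it. Put $T=E\{L_1u_1^2+\varepsilon L_2u_1^3\}$.

For now, assume only that $w_{nn}\ge0$. Let $\mathbf d=(\mathbf W-\mathbf I)\bar{\mathbf s}$ and $\kappa_n=1-w_{nn}\in[0,1]$, so that $\sum_n\kappa_n\le\delta'$. Row $n$ and column $n$ of $\mathbf W-\mathbf I$ both have squared norm $2\kappa_n$.

Expanding the phase average and applying Jensen's inequality gives $E|\mathbf a^H\bar{\mathbf s}|^{2i}\le i!\,\|\mathbf a\|^{2i}E\{u_1^i\}$. Since $|v_n-u_n|\le|d_n|(|\bar s_n|+|[\mathbf W\bar{\mathbf s}]_n|)$, Cauchy–Schwarz yields

$$\sum_nE|v_n-u_n|^i\le C\delta'E\{u_1^i\},\qquad i=2,3. \tag{15}$$

Also $E_\theta\|\mathbf d\|^2=2\sum_l\kappa_lu_l$, and exchangeability gives $E\{u_l\sum_nu_n^3\}=E\{u_1^3\}$. Hence

$$E\Big\{\|\mathbf d\|^2\sum_nu_n^3\Big\}\le2\delta'E\{u_1^3\}. \tag{16}$$

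Let $\ell_n$ be the length of the part of the segment $[\mathbf u,\mathbf v]$ whose $n$th coordinate exceeds $1-\varepsilon$. Then $\ell_n\le\min\{\|\mathbf v-\mathbf u\|,\sqrt2\varepsilon\}$. The remainder $Z=k(\mathbf v)-k(\mathbf u)-\nabla k(\mathbf u)^T(\mathbf v-\mathbf u)$ satisfies

$$|Z|\le L_1\|\mathbf v-\mathbf u\|^2+L_2\sum_n\ell_n\|\mathbf v-\mathbf u\| .$$

Suppose $\ell_n>0$. Then $u_n$ or $v_n$ exceeds $1-\varepsilon$, and therefore

$$\|\mathbf v-\mathbf u\|\le2\sum_{l\ne n}|v_l-u_l|\le4\sqrt\varepsilon\|\mathbf d\|+2\|\mathbf d\|^2 .$$

Use the first bound on $\ell_n$ if $\|\mathbf d\|^2\le\varepsilon$, and the second otherwise. In both cases, $\ell_n\|\mathbf v-\mathbf u\|\le36\varepsilon\|\mathbf d\|^2$. Moreover, either $u_n\ge1/4$ or $|v_n-u_n|\ge1/2$. Since $\|\mathbf d\|\le2$,

$$\ell_n\|\mathbf v-\mathbf u\|\le C\varepsilon\big(u_n^3\|\mathbf d\|^2+|v_n-u_n|^3\big).$$

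By (15) and (16), $E|Z|\le C\delta'T$. By (7),

$$\big|E\{k(\mathbf v)-k(\mathbf u)\}+\delta'D_k\big|\le C\delta'T. \tag{17}$$

Apply (17) first to a transposition matrix, for which $k(\mathbf v)=k(\mathbf u)$ and $\delta'=2$. This gives $|D_k|\le CT$. Applying (17) to the given $\mathbf W$, arranged as in (1), completes the proof. ∎

## APPENDIX F: PROOF OF LEMMA 5

Define

$$\chi(t)=(1-t)^{-\alpha}-1-\alpha t\ge0,\qquad\Psi(y)=\Big(\frac{N+\alpha+y}N\Big)^{-1/\alpha},\qquad\Psi(\infty)=0 .$$

Write $\chi_n=\chi(u_n)$ and $S=\sum_n\chi_n$. Then $g^{(\mathrm{DSF})}=\Psi(S)$ on $\Delta$, and $|\Psi^{(i)}(y)|\le C(N+y)^{-i}$ for $i\le3$.

*The additive part.* Let $\gamma_0=\Psi\circ\chi$. With $d=1-t$ and $T=N-1+d^{-\alpha}+\alpha d$, differentiation gives

$$\begin{aligned}-\gamma_0''&=(1+\alpha)N^{1/\alpha}T^{-2-1/\alpha}\big[Td^{-\alpha-2}-(d^{-\alpha-1}-1)^2\big]\\&\ge(N-1)N^{1/\alpha}T^{-2-1/\alpha}.\end{aligned}$$

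Thus $\gamma_0$ is concave. For $t\le t_*:=1-N^{-1/\alpha}$ we have $T\le(2+\alpha)N$, so $-\gamma_0''\ge m:=c/N$. Set

$$\gamma(t)=\gamma_0(t)+\frac m2\big[t^2-(t-t_*)_+^2\big],$$

$$k_0=\Psi(S)-\sum_n\Psi(\chi_n),\qquad k=k_0+\frac m2\sum_n(u_n-t_*)_+^2 .$$

Then $\gamma$ is continuous and concave, and the stated decomposition holds.

*The remainder.* Away from the vertices, let $u_1$ be the largest coordinate. Put $d=1-u_1$, $H=d^{-\alpha}\ge1$, and $\Omega=N^{-1}\min\{1,H/N\}$. Then

$$\chi_1'\le CH/d,\qquad\chi_1''\le CH/d^2,\qquad N+\chi_1\ge c(N+H),\qquad\frac H{(N+H)^2}\le\Omega .$$

For $n\ge2$ we have $u_n\le1/2$, so $\chi_n\le Cu_n^2$, $\chi_n'\le Cu_n$, and $\chi_n''\le C$. Since $\sum_{n\ge2}u_n^2\le d^2$, it follows that $S-\chi_1\le Cd^2$ and $S\le CH$.

The Hessian of $k_0$ has off-diagonal entries $\Psi''(S)\chi_l'\chi_n'$ and diagonal entries

$$[\Psi'(S)-\Psi'(\chi_n)]\chi_n''+[\Psi''(S)-\Psi''(\chi_n)](\chi_n')^2 .$$

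We bound four parts of it in operator norm:

- The $(1,1)$ entry is at most $C[H(N+H)^{-2}+H^2(N+H)^{-3}]\le C\Omega$.
- The rest of the first row and column contributes at most $C(N+H)^{-2}(H/d)\,d\le C\Omega$.
- The other off-diagonal entries contribute at most $C(N+H)^{-2}d^2\le C\Omega$.
- The other diagonal entries are at most $C\int_0^S(N+y)^{-2}dy\le C\Omega$.

The same estimates show that $\partial_nk_0=[\Psi'(S)-\Psi'(\chi_n)]\chi_n'=O(d)$ for every $n$. So the gradient of $k_0$ extends continuously to the vertices, where it vanishes.

The added term $k-k_0$ has curvature at most $m$, and is locally zero unless $H\ge N$. Hence $k$ has curvature at most $C\Omega$. Finally, $(\partial_1-\partial_2)k(\mathbf e_1)=m(1-t_*)=mN^{-1/\alpha}$. ∎
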